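# Optimal Distributed Array Gain of Low-Delay MIMO Relaying With More Streams Than Destination Antennas

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how fast the mean square error (MSE) can decay with the number $M$ of parallel relays when an uncoded Gaussian source sends $N_S$ streams to a destination with $N_D<N_S$ antennas. Every linear design has an error floor in this case. We allow arbitrary nonlinear processing on blocks of $M^{o(1)}$ symbols. The total relay power is $M^p$, $p>0$, either shared or split equally. For well-conditioned channels, including i.i.d. Rayleigh channels with at least $N_D$ antennas per relay, the minimum MSE is $M^{-\alpha+o(1)}$, where
$$\alpha=\min\Big\{1,\ \frac{pN_D}{N_S},\ \frac{pN_D}{2(N_S-N_D)}\Big\}.$$
A symbol-by-symbol strategy attains this exponent. The converse shows that every strategy locally splits into integer-valued and analog layers, and that the integer layers generate at least as much self-noise entropy as the information they carry. Under the same assumptions, we also determine the coefficient of $\log M$ in the maximum rate with unrestricted outer coding. Relay blocks of polynomial or greater length are not covered.

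*Index Terms*—Distributed array gain, MIMO, MMSE, nonlinear relaying, power constraints, scaling law.

## I. INTRODUCTION

Parallel relays whose signals add coherently provide a *distributed array gain*: the end-to-end error falls as the number $M$ of relays grows. Zhao and Champagne [1] studied such a system with $N_S$ source antennas and $N_D$ destination antennas. For a given equalizer, they found the relaying matrices that minimize the mean square error (MSE) under sum or per-relay power constraints. They also observed that the best linear strategy may leave some power unused.

If $N_S\le N_D$, linear relaying gives an MSE of order $1/M$, and the first-hop noise prevents anything better. If $N_S>N_D$, the end-to-end matrix is rank deficient and the MSE does not tend to zero. Can relays that keep the short delay of non-regenerative processing, but not its linearity, spend the unused power on the extra streams? If so, what is the largest possible gain?

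Earlier work treats other regimes. The capacity scaling laws in [2], [3] assume $N_S=N_D$. The constant-gap result in [4] concerns symmetric single-antenna networks. The gap in [5] is of order $\log M$, so it does not determine the coefficient of $\log M$. In Gaussian sensor networks, uncoded transmission is optimal in scaling when source and channel dimensions match, whereas separate compression gives only a logarithmic decay [6]. Lattice codes help when the channel has more dimensions than the source [7], and the analog estimators in [8] use at least one channel dimension per parameter. We know of no earlier determination of the polynomial decay rate when the channel has fewer dimensions.

In this paper, the relays may apply arbitrary functions to blocks of $M^{o(1)}$ symbols, with total power $M^p$. For $N_S>N_D$ and the well-conditioned channels defined in Section II, we prove that the optimal MSE exponent is
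$$\alpha=\min\Big\{1,\ \frac{pN_D}{N_S},\ \frac{pN_D}{2(N_S-N_D)}\Big\}.\tag{1}$$
If the source may use an outer code of any length, the maximum rate is $(\gamma+o(1))\log M$, where
$$\gamma=\min\big\{N_S,\ N_D\max(1,p),\ N_D(1+p/2)\big\}.\tag{2}$$

Two features of these laws stand out. Firstly, a fixed power per relay ($p=1$) replaces the error floor by a polynomial decay for every number of streams, without any decoding or buffering at the relays. Secondly, there is a threshold at $2N_D$ streams. Each stream up to this threshold consumes $\alpha$ units of the budget $pN_D$, and each further stream consumes $2\alpha$ units. The converse shows that this doubled cost is unavoidable.

The relaying strategy combines known ideas: counting over a multiple-access channel [9], hybrid digital-analog transmission [10], and Diophantine separation of integer streams [11]. The converse is inspired by the Fourier method of Halász [12] and by inverse Littlewood–Offord theory [13], [14]. We prove the form needed here, with explicit dependence on the dimension. Our estimate for polynomial maps is related to Yomdin's quantitative Sard theorem [15] and uses a derivative-ratio argument similar to [16].

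Section II formulates the problem and Section III gives the relaying strategy. Section IV derives the structure of an arbitrary strategy. Section V proves (1) and (2), and Section VI concludes.

Logarithms are natural. Boldface letters denote complex vectors and matrices, and plain letters are used for the real ones in Sections IV and V. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle t\rangle$ for the distance from $t$ to the nearest integer. Entropy and differential entropy are $H$ and $h$. Constants may depend on the antenna numbers, on $p$ and on the constant $c$ below, and $M$ is always sufficiently large.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We use the model of [1] with white signals and noises. Each relay has $N_R$ antennas. In each two-hop channel use,
$$\mathbf x_k=\mathbf H_k\mathbf s+\mathbf w_k,\qquad \mathbf r=\sum_{k=1}^M\mathbf G_k\mathbf y_k+\mathbf n.\tag{3}$$
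The vectors $\mathbf s,\mathbf w_k,\mathbf n$ are standard circular Gaussian, independent of each other and over time. The channels are fixed and known, and $N_S>N_D$.

Relay $k$ maps $\ell$ consecutive observations $\mathbf x_k$ to $\ell$ transmitted vectors $\mathbf y_k$. The map may be any measurable function and may use private randomness. The destination applies any estimator to its $\ell$ observations. Throughout,
$$\log\ell=o(\log M).$$
This includes every fixed block length. The designs in [1] have $\ell=1$.

We call a sequence of networks *well conditioned* if the following hold.

- **(A1)** $\|\mathbf H_k\|,\|\mathbf G_k\|\le\log M$ for all $k$.
- **(A2)** For a constant $c>0$, there is a set $\mathcal K$ of relays with $\|\mathbf H_k\|\le1/c$ and $\mathbf G_k\mathbf G_k^H\succeq c\mathbf I$ for $k\in\mathcal K$, and $\sum_{k\in\mathcal K}\mathbf H_k^H\mathbf H_k\succeq cM\mathbf I$.

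For i.i.d. Rayleigh entries and $N_R\ge N_D$, both hold almost surely for all large $M$. This follows from the Gaussian tail bound and the law of large numbers.

### B. Problem Formulation

Let $P_r=M^p$ with $p>0$ fixed. The sum power constraint limits the total average transmit power of the relays to $P_r$. The per-relay constraints limit each relay to $P_r/M$. We prove achievability under the latter and the converse under the former, so the results hold for both.

Let $\mathrm{MSE}^\star$ be the infimum of $\mathrm E|\hat{\mathbf s}-\mathbf s|^2$, averaged over the block. By a rank argument, every linear design has an MSE of at least $N_S-N_D$.

For the rate problem, the source block may have any distribution with average power at most $N_S$ per channel use. Let $C^\star$ be the supremum of $\ell^{-1}I(\mathbf s^\ell;\mathbf r^\ell)$ over these distributions and all admissible relay maps.

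## III. THE LAYERED RELAYING STRATEGY

Some streams are sent as integers, whose sums the destination recovers exactly. The remaining streams are sent as weak analog signals between the possible integer sums.

*Proposition 1:* Assume (A2). There is a constant $c_0$ with the following property. Let $1\le m'\le m\le M$ satisfy
$$m^{\min(N_S,2N_D)}\,(m')^{2(N_S-2N_D)^+}\le P_r^{N_D}(\log M)^{-c_0}.\tag{4}$$
Then a symbol-by-symbol strategy under the per-relay constraints estimates $\min(N_S,2N_D)$ streams with MSE $O(1/m)$ and the others with MSE $O(1/m')$.

*Proof:* Only the relays in $\mathcal K$ transmit. Relay $k$ computes
$$\mathbf u_k=\Big(\sum_{j\in\mathcal K}\mathbf H_j^H\mathbf H_j\Big)^{-1}\mathbf H_k^H\mathbf x_k.$$
Then $\mathrm E|\mathbf u_k|^2=O(M^{-2})$, and $\sum_k\mathbf u_k-\mathbf s$ is Gaussian with covariance $O(1/M)$.

The first $N_1=\max(N_D,N_S-N_D)$ streams are digital, and the other $N_2=N_S-N_1\le N_D$ are analog. Put $m_i=m$ for $i\le N_D$ and $m_i=m'$ for $N_D<i\le N_1$. Let $z_{k,i}$ be the unbiased random rounding of the real and imaginary parts of $m_iu_{k,i}$ to neighboring integers. Rounding a real number $t$ adds variance at most $|t|$. Hence, with $\mathbf z=\sum_k\mathbf z_k$,
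$$\mathrm E|z_{k,i}|^2=O(m_i/M),\qquad \mathrm E|z_i/m_i-s_i|^2=O(1/m_i).$$

Let $\mathbf u_k'$ contain the last $N_2$ entries of $\mathbf u_k$, padded with zeros to length $N_D$. Define $\mathbf s'$ in the same way. The relay transmits
$$\mathbf y_k=\mathbf G_k^\dagger\big(\mathbf B\boldsymbol\Delta\mathbf z_k+\sqrt m\,\mathbf u_k'\big),\qquad \boldsymbol\Delta=\operatorname{diag}\big(\sqrt{c_1P_r/m_i}\big),$$
where $\dagger$ denotes the pseudo-inverse and $\mathbf B$ is an $N_D\times N_1$ matrix of bounded norm. The power constraints hold if the constant $c_1$ is small. The destination receives
$$\mathbf r=\mathbf B\boldsymbol\Delta\mathbf z+\sqrt m\,\mathbf s'+\mathbf e,$$
where $\mathbf e$ is Gaussian with bounded covariance.

Put $\lambda=\log^2M$. By Gaussian tail bounds and Bernstein's inequality, with probability $1-O(M^{-2})$ we have $|\mathbf s|,|\mathbf e|\le\lambda$ and $|z_i|\le m_i\lambda$. On this event, $\mathbf r$ determines $\mathbf z$ unless a *bad vector* exists. This means a nonzero Gaussian-integer vector $\mathbf v$, with $|v_i|\le2m_i\lambda$, such that the first $N_2$ entries of $\mathbf B\boldsymbol\Delta\mathbf v$ have modulus at most $4\lambda\sqrt m$ and the others at most $2\lambda$.

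Draw $\mathbf B$ with i.i.d. standard complex Gaussian entries. For $t=\sum_i|v_i|^2/m_i$,
$$\Pr\{\mathbf v\text{ is bad}\}=O\Big(m^{N_2}\big(\lambda^2/(P_rt)\big)^{N_D}\Big).$$
Every nonzero $\mathbf v$ has $t\ge1/m$. For $t_0\ge1/m$, the number of candidates with $t\le 2t_0$ is
$$O\big((t_0m)^{N_D}(m'\lambda)^{2(N_1-N_D)}\big).$$
Summing over $O(\log M)$ dyadic ranges of $t$, the expected number of bad vectors is at most
$$(\log M)^{O(1)}\,m^{N_D+N_2}(m')^{2(N_1-N_D)}P_r^{-N_D}.$$
By (4), this tends to zero when $c_0$ is large. Thus some $\mathbf B$ of bounded norm has no bad vector.

The destination decodes $\mathbf z$. It estimates the digital streams by $z_i/m_i$ and the analog streams from $(\mathbf r-\mathbf B\boldsymbol\Delta\mathbf z)/\sqrt m$. If each estimate is clipped to modulus $\lambda$, the exceptional event adds only $O(\lambda^2M^{-2})$ to the MSE. ∎

## IV. THE STRUCTURE OF AN ARBITRARY STRATEGY

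We now show that every strategy locally resembles the one above. Only (A1) and the sum power constraint are used.

### A. Localization

Stack the real and imaginary parts of a block, and put $n_S=2\ell N_S$ and $n_D=2\ell N_D$. Normalize the noises to unit variance per real coordinate. Let $X$ be the correspondingly normalized source block, multiplied by $\log M$.

By (A1), relay $k$ observes a contraction of $X$ in standard noise. This observation can be simulated from $O_k=X+Z_k$, where the $Z_k$ are independent standard Gaussian vectors. Therefore
$$R=\sum_{k=1}^M a_k+Z,\qquad \sum_k\mathrm E|a_k|^2\le n_DP_r\log^2M,\tag{5}$$
where $a_k\in\mathbb R^{n_D}$ is a randomized function of $O_k$ and $Z$ is standard Gaussian. Define
$$\Lambda=\ell\log M,\qquad K=\exp\sqrt{\log M\log\Lambda},\qquad\delta=K^{-5}.$$
Then $K=M^{o(1)}$, and $K$ exceeds every fixed power of $\Lambda$. We write $\mathrm{poly}$ for $\Lambda^{O(1)}$, and
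$$u\lesssim v\quad\text{for}\quad u\le v+O(\ell\log K).$$
The error term is $o(\ell\log M)$, so it does not affect exponents.

For the rest of this section, condition on $X$ lying in a cube of side $\delta$ with center $x_0$. The variable $Y=(X-x_0)/\delta$ may have any distribution on the unit cube. Suppose that, under this conditioning,
$$\sum_k\mathrm E|a_k|^2\le n_DV,\qquad 1\le V\le M^{O(1)}.\tag{6}$$

The likelihood ratio of $O_k$ between $Y=y$ and $Y=0$ is
$$\rho_y=\exp\big(\delta\,y\cdot(O_k-x_0)-\delta^2|y|^2/2\big).\tag{7}$$
On the event $\Omega_k=\{|O_k-x_0|\le K\}$, the exponent has modulus at most $K^{-3}/2$. On this event, $|\rho_y-1|\le K^{-3}$ and $\rho_y$ is $1$-Lipschitz in $y$.

Let $\mu_k$ be the law of $a_k$ under $Y=0$, restricted to $\Omega_k$ without renormalization. Its mass is at least $1-e^{-K^2/4}$, and (6) gives
$$\sum_k\int|a|^2d\mu_k\le2n_DV.$$

### B. Removing Exceptional Relay Outputs

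Given sets $\mathcal G_k\subseteq\mathbb R^{n_D}$, define
$$\Psi_k(\xi)=\iint_{\mathcal G_k\times\mathcal G_k}\langle\xi\cdot(a-a')\rangle^2\,d\mu_k(a)\,d\mu_k(a'),$$
$$\mathcal A=\Big\{\xi:\ |\xi|^2+\sum_k\Psi_k(\xi)\le\Lambda^3\Big\}.$$
The set $\mathcal A$ contains the frequencies at which the received signal may be nearly periodic.

*Proposition 2:* The sets $\mathcal G_k$ can be chosen inside the ball of radius $\sqrt{n_DV}$ so that:

1. each $\mathcal G_k$ is empty or has $\mu_k(\mathcal G_k)\ge1/2$;
2. $\sum_k(1-\mu_k(\mathcal G_k))\le K^5$;
3. $\langle\xi\cdot(a-a')\rangle\le1/K$ for all $\xi\in\mathcal A$, all $k$ and all $a,a'\in\mathcal G_k$.

*Proof:* Start with the whole ball. By Markov's inequality, the total missing mass is at most $3$. Whenever a set has mass below $1/2$, replace it by the empty set. Over the whole procedure, this rule at most doubles the missing mass.

If property 3 fails at step $i$, record a violating frequency $\xi_i$ and difference $v_i=a-a'$. In each nonempty $\mathcal G_k$, choose a point $a^*$ with
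$$\int_{\mathcal G_k}\langle\xi_i\cdot(a-a^*)\rangle^2d\mu_k\le2\Psi_k(\xi_i).$$
Keep only the points with $\langle\xi_i\cdot(a-a^*)\rangle\le1/(2K^2)$. This removes total mass at most $8K^4\Lambda^3$. Recompute $\mathcal A$ and repeat.

The recorded vectors satisfy
$$\langle\xi_j\cdot v_j\rangle>K^{-1},\qquad \langle\xi_i\cdot v_j\rangle\le K^{-2}\quad(i<j).$$
Consider the first $t\le K/2$ steps. Let $\xi$ be the difference of the sums of the $\xi_i$ over two distinct subsets, and let $j$ be the largest index at which the subsets differ. Then $\langle\xi\cdot v_j\rangle\ge1/(2K)$, so $|\xi|\ge1/(4K\sqrt{n_DV})$.

All subset sums have norm at most $K\Lambda^{3/2}$. Comparing volumes gives $2^t\le M^{O(n_D)}$, that is, $t=O(\Lambda)$. Since $\Lambda=o(K)$, the procedure stops after $O(\Lambda)$ steps. The missing mass is then $O(K^4\Lambda^4)\le K^5$. ∎

Call relay $k$ *good* if $\Omega_k$ occurs and $a_k\in\mathcal G_k$. Let $\Theta$ list the other relays and their values $a_k$. This side information is almost useless by itself:
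$$I(Y;\Theta)\le1.\tag{8}$$

To verify (8), compare the $k$th component of $\Theta$ under $Y=y$ and $Y=0$. Under $Y=0$, we have $\mathrm E(\rho_y-1)=0$, and the good event has probability zero or at least $1/2$. By the Cauchy–Schwarz inequality, the chi-square divergence is at most
$$2\,\mathrm E\big[(\rho_y-1)^2;\ k\text{ not good}\big]\le2K^{-6}(1-\mu_k(\mathcal G_k))+e^{-K}.$$
The components are independent given $Y$, and relative entropy is at most chi-square divergence. Summing over $k$ proves (8).

### C. Integer and Analog Layers

*Theorem 3:* There is an integer $d=O(\ell\log M/\log K)$ and a decomposition
$$R=r_0(\Theta)+R',\qquad R'=Lz+A.$$
Here $L$ is a fixed $n_D\times d$ matrix, $z$ lies in a translate of $\mathbb Z^d$ determined by $\Theta$, and $Z$ is independent of $(Y,\Theta,R'-Z)$. There are also matrices $D=\operatorname{diag}(D_i)$ and $\Sigma_A$, with $1\le D_i\le\mathrm{poly}\,V$ and $I\preceq\Sigma_A\preceq\mathrm{poly}\,VI$, such that the following hold.

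1. We have $\operatorname{Var}(z_i|Y)\le2D_i$. The mean $\mathrm E[z_i|Y=y]$ has modulus at most $2D_i$ and is $2D_i$-Lipschitz in $y$.

2. The other moments satisfy
$$\operatorname{Cov}(A|Y)\preceq2\Sigma_A,\qquad \mathrm E AA^T\preceq3M\Sigma_A,$$
$$\operatorname{Cov}(R'|Y)\preceq\mathrm{poly}\,VI,\qquad \mathrm E R'R'^T\preceq\mathrm{poly}\,MVI.$$

3. The means $\mathrm E[A|Y=y]$ and $\mathrm E[R'|Y=y]$ are uniformly within distance $1$ of polynomial maps of degree $q=O(\log M/\log K)$.

4. For every set $\mathcal J$ of columns of $L$,
$$\det(I+L_{\mathcal J}^TL_{\mathcal J})\le\mathrm{poly}^d\prod_{i\in\mathcal J}\frac V{D_i}.\tag{9}$$

5. With $E_z=\frac12\log\det D$ and $E_A=\frac12\log\det\Sigma_A$,
$$h(R'|Y,\Theta)\gtrsim E_z+E_A.\tag{10}$$

The choice of $K$ gives $d\log\Lambda\lesssim0$ and $qn_D\log\Lambda\lesssim0$. We use this repeatedly.

*Proof:* We construct the integers first, and then verify the bounds.

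*The integer lattice.* Choose $c_k$ in each nonempty $\mathcal G_k$. For $\xi\in\mathcal A$, let $\nu_\xi(k,a)$ be the integer with
$$|\xi\cdot(a-c_k)+\nu_\xi(k,a)|\le1/K,\qquad a\in\mathcal G_k.$$
Let $\mathcal L$ be the additive group generated by the functions $\nu_\xi$.

Suppose that $\nu_{\xi_1},\dots,\nu_{\xi_j}$ are linearly independent, with $j\le\sqrt K/4$. Take integers $|t_i|\le\sqrt K$, not all zero. If $|\sum t_i\xi_i|\le1/(8\sqrt{n_DV})$, then the integer-valued function $\sum t_i\nu_{\xi_i}$ has modulus at most $1/2$ everywhere. It therefore vanishes, a contradiction.

The combinations $\sum t_i\xi_i$ with $0\le t_i\le\sqrt K$ are thus separated, and comparing volumes gives $K^{j/2}\le M^{O(n_D)}$. The resulting bound on $j$ is $o(\sqrt K)$, so $\mathcal L$ has rank $d=O(\ell\log M/\log K)$. Evaluation at $d$ suitable points embeds $\mathcal L$ in $\mathbb Z^d$. Hence $\mathcal L$ is a lattice.

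*A quadratic form.* For $\xi\in\mathbb R^{n_D}$ and $\nu\in\operatorname{span}\mathcal L$, put
$$g(k,a)=\xi\cdot(a-c_k)+\nu(k,a).$$
The quantity $\max(|\xi|,\sup|g|)$ is a norm. By John's ellipsoid theorem, some quadratic form $Q_0$ lies between its square and $n_D+d$ times its square. Define
$$Q(\xi,\nu)=Q_0(\xi,\nu)+\sum_k\int_{\mathcal G_k}(g-\bar g_k)^2d\mu_k,$$
where $\bar g_k$ is the $\mu_k$-average of $g$ over $\mathcal G_k$.

For $\xi\in\mathcal A$ and $\nu=\nu_\xi$, we have $|g(k,a)-g(k,a')|=\langle\xi\cdot(a-a')\rangle$. The $k$th integral is then at most $\Psi_k(\xi)$. Consequently,
$$Q(\xi,\nu_\xi)\le\mathrm{poly}\quad(\xi\in\mathcal A).\tag{11}$$
Also $Q(\xi,0)\le\mathrm{poly}\,V|\xi|^2$ for all $\xi$, which with (11) gives $Q(0,\nu_\xi)\le\mathrm{poly}\,V$. Finally, $Q(0,\nu)\ge1$ for every nonzero $\nu\in\mathcal L$.

Every Euclidean lattice of rank $d$ has a basis whose $i$th vector is at most $\sqrt d$ times as long as the $i$th successive minimum, and whose product of lengths is at most $d^{O(d)}$ times the covolume [17]. Choose such a basis $\nu_1,\dots,\nu_d$ for $Q(0,\cdot)$. Write the matrix of $Q$ as
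$$\Sigma=\begin{pmatrix}\Sigma_R&\Sigma_{Rz}\\ \Sigma_{Rz}^T&\Sigma_z\end{pmatrix},$$
and let $D$ be the diagonal of $\Sigma_z$. Then
$$1\le D_i\le\mathrm{poly}\,V,\qquad\det D\le\mathrm{poly}^d\det\Sigma_z,\qquad\Sigma_R\preceq\mathrm{poly}\,VI.\tag{12}$$
Set $L=\Sigma_{Rz}\Sigma_z^{-1}$ and $\Sigma_A=\Sigma_R-L\Sigma_zL^T$. Since $Q(\xi,\nu)\ge|\xi|^2$, we have $\Sigma_A\succeq I$.

*The decomposition.* For a good relay, let $(b_k,z_k)$ be the vector
$$\big(a_k,\nu_1(k,a_k),\dots,\nu_d(k,a_k)\big)$$
minus its $\mu_k$-average over $\mathcal G_k$. For any other relay, let it be zero. Put
$$z=\sum_kz_k,\qquad R'=\sum_kb_k+Z,\qquad A=R'-Lz.$$
This gives the stated decomposition, and
$$\sum_k\int_{\mathcal G_k}\binom{b_k}{z_k}\binom{b_k}{z_k}^{T}d\mu_k+\operatorname{diag}(I,0)\preceq\Sigma.\tag{13}$$

*Properties 1–3.* The relays are independent given $Y$, and $\rho_y\le2$ on the good events. Thus (13) gives all the conditional covariance bounds.

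Let $\theta_k$ be a fixed linear functional of $(b_k,z_k)$. Its $\mu_k$-integral over $\mathcal G_k$ is zero, so
$$\Big|\sum_k\mathrm E[\theta_k|Y=y]\Big|\le\sum_k\int_{\mathcal G_k}|\theta_k|\,d\mu_k\le\Big(M\sum_k\int_{\mathcal G_k}\theta_k^2\,d\mu_k\Big)^{1/2}.\tag{14}$$
This proves the rest of property 2.

By (7), the middle term of (14) also bounds the Lipschitz constant of the mean. For an integer random variable $J$ with an independent copy $J'$,
$$\mathrm E|J-\mathrm EJ|\le\mathrm E|J-J'|\le\mathrm E|J-J'|^2=2\operatorname{Var}J.$$
For the coordinate $z_i$, the middle term is therefore at most $2D_i$. This proves property 1.

Truncate the exponential series in (7) after $O(\log M/\log K)$ terms. The error on $\Omega_k$ is then below any prescribed negative power of $M$. Together with the last inequality in (14), this proves property 3.

*Property 4.* By (12), both $\Sigma_z$ and $L\Sigma_zL^T$ are at most $\mathrm{poly}\,VI$. Hence
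$$I+L^TL\preceq\mathrm{poly}\,V\Sigma_z^{-1}.$$
The principal minor of $\Sigma_z^{-1}$ on $\mathcal J$ equals the complementary principal minor of $\Sigma_z$ divided by $\det\Sigma_z$. Hadamard's inequality and (12) now give (9).

*Property 5.* Fix $Y=y$. Let $\pi_k$ be the probability that relay $k$ is good. Let $\varphi_k(\xi)$ be the mean of $e^{2\pi i\xi\cdot a_k}$ given that it is good. By Fourier inversion, the density of $R'$ given $\Theta$ is at most
$$\int e^{-2\pi^2|\xi|^2}\prod_{k\text{ good}}|\varphi_k(\xi)|\,d\xi.$$
Averaging over $\Theta$ replaces the $k$th factor by
$$1-\pi_k(1-|\varphi_k|)\le\exp\big(-\tfrac12\pi_k^2(1-|\varphi_k|^2)\big)\le e^{-\Psi_k(\xi)}.$$
The last step uses $1-\cos2\pi t\ge8\langle t\rangle^2$ and $\rho_y\ge1/2$. Split the integral into $\mathcal A$ and its complement. Jensen's inequality gives
$$h(R'|Y,\Theta)\ge-\log\big(\operatorname{vol}\mathcal A+e^{-\Lambda^3}\big).\tag{15}$$

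By (11), the frequencies in $\mathcal A$ with a given $\nu_\xi$ occupy volume at most $\mathrm{poly}^{n_D}(\det\Sigma_R)^{-1/2}$. To count the possible $\nu_\xi$, equip $\mathcal L$ with the form $\min_\xi Q(\xi,\nu)$. Its covolume is then $(\det\Sigma/\det\Sigma_R)^{1/2}$.

In this metric, the vectors $\nu_\xi$ span the space and have length at most $\mathrm{poly}$. The covering radius is thus at most $\mathrm{poly}$, and their Voronoi cells lie in a ball of radius $\mathrm{poly}$. Their number is at most $\mathrm{poly}^d$ divided by the covolume. It follows that
$$\operatorname{vol}\mathcal A\le\mathrm{poly}^{n_D+d}(\det\Sigma)^{-1/2}.$$
By (12), $\log\det\Sigma\le O(\Lambda^2)$, so the term $e^{-\Lambda^3}$ in (15) is smaller than this bound. Since $\det\Sigma=\det\Sigma_z\det\Sigma_A$, (12) yields (10). ∎

Two consequences drive the converse. First, $\mathrm Ez_i^2\le6D_i^2$, so the maximum-entropy bound for integer variables gives
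$$H(z|\Theta)\lesssim2E_z.\tag{16}$$
Second, (8) and (10) show that, for every function $f$,
$$I(Y;R\,|\,f(Y))\lesssim h(R'|f(Y),\Theta)-E_z-E_A.\tag{17}$$
Up to the error terms, the integer layer has entropy at most $2E_z$, and it brings $E_z$ units of self-noise.

## V. THE OPTIMAL RATE AND ARRAY GAIN

### A. The Maximum Rate

*Theorem 4:* Let $N_S>N_D$, $p>0$ and $\log\ell=o(\log M)$. Assume (A1) and (A2). Under either type of power constraint,
$$C^\star=\gamma\log M+O(\log K),$$
where $\gamma$ is given by (2) and $\log K=o(\log M)$. The upper bound needs only (A1).

*Proof:* Consider first a cube satisfying (6) with $V\ge M$. We claim that
$$h(R'|\Theta)\lesssim2E_z+E_A+\tfrac{n_D}2\log M,\tag{18a}$$
$$h(R'|\Theta)\lesssim\tfrac{n_D}2\log(MV),\tag{18b}$$
$$h(R'|\Theta)\lesssim E_z+E_A+\tfrac{n_D}2\log V.\tag{18c}$$
The first follows from $h(R'|\Theta)\le H(z|\Theta)+h(A)$, using (16) and the moments of $A$. The second is the Gaussian entropy bound.

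For the third, $\mathrm Ezz^T\preceq6dD^2$ and $V\ge M$ give
$$\mathrm ER'R'^T\preceq\mathrm{poly}\,V\big(\Sigma_A+LD^2L^T/V\big).$$
Since $\Sigma_A\succeq I$, the matrix in parentheses has determinant at most
$$\det\Sigma_A\,\det(I+DL^TLD/V).$$
Expand the last determinant in principal minors. By (9), it is at most $\mathrm{poly}^d\det D$, which proves (18c).

Apply (17) with constant $f$, once to (18c) and once to the average of (18a) and (18b). Since $E_A\ge0$,
$$I(Y;R)\lesssim\tfrac{n_D}2\min\big\{\log V,\ \log M+\tfrac12\log V\big\}.\tag{19}$$

Now partition the source space into cubes of side $\delta$. By the source power constraint, the index of the cube containing $X$ has entropy $O(\ell\log K)$. Put $V_0=\max(M,P_r)\log^2M$. In each cube, take the smallest $V\ge V_0$ satisfying the power inequality in (6). Its mean is at most $2V_0$.

The cubes with $V>MV_0$ have total probability at most $1/M$. In each of them, even the observations $O_1,\dots,O_M$ carry at most $\frac{n_S}2\log(1+M)$ information. Their contribution is negligible. Averaging (19) over the other cubes and using Jensen's inequality proves (19) for $I(X;R)$, with $V_0$ in place of $V$. In addition, the first hop gives
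$$I(X;R)\le\tfrac{n_S}2\log(1+M\log^2M).\tag{20}$$
Dividing by $\ell$ proves the upper bound.

For achievability, use independent Gaussian streams. If their estimation errors are $\epsilon_i$, the mutual information is at least $\sum_i\log(1/\epsilon_i)$.

If $p\le1$, each relay in $\mathcal K$ sends $\mathbf G_k^\dagger$ times a small constant multiple of $\sqrt M$ times the first $N_D$ entries of $\mathbf u_k$. This gives $N_D$ streams with MSE $O(1/M)$.

If $p>1$, apply Proposition 1. First maximize $m\le M$ with $m'=1$, and then maximize $m'\le m$. For $N_S\le2N_D$ or $p\le2$, the coefficient of $\log M$ is $\min(N_S,pN_D)$. Otherwise it is
$$2N_D+\min\{N_S-2N_D,\ (p-2)N_D/2\}.$$
In each case the coefficient equals $\gamma$, and the loss is $O(\log\log M)$. ∎

### B. The Minimum MSE

The rate bound alone does not give (1) for all parameters. We also need the fact that a smooth map into $\mathbb R^{n_D}$ resolves only $n_D$ source dimensions, however accurately it is observed.

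*Proposition 5:* Let $Y$ have density at most $2$ on the unit cube in $\mathbb R^{n_S}$. Let $\omega$ be a random vector of dimension at most $n_D+d$, possibly empty, with $\mathrm E|\omega|^2\le\mathrm{poly}$. Put
$$\zeta=(Y,\omega),\qquad\Phi(\zeta)=f(Y)+W\omega\in\mathbb R^{n_D}.$$
Assume that $f$ is a polynomial map of degree at most $q$, and that $\|W\|$ and the values of $|f|$ on the cube are at most $e^{O(\Lambda)}$.

Let $J$ be the largest modulus, over the cube, of an $n_D\times n_D$ minor of $[\nabla f,W]$. Let $\mathcal I$ be a column set attaining it. If $J\ge4^{-n_D}$, then
$$h(\Phi(\zeta))\lesssim\log J.\tag{21}$$
Moreover, for every random variable $S$ for which the right side is finite,
$$h(\Phi(\zeta)|\zeta_{\mathcal I^c},S)\gtrsim h(\zeta_{\mathcal I}|\zeta_{\mathcal I^c},S)+\log J.\tag{22}$$

*Proof:* See the Appendix. ∎

*Theorem 6:* Let $N_S>N_D$, $p>0$ and $\log\ell=o(\log M)$. Assume (A1) and (A2). Under either type of power constraint,
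$$M^{-\alpha}K^{-O(1)}\le\mathrm{MSE}^\star\le M^{-\alpha}(\log M)^{O(1)},$$
where $\alpha$ is given by (1) and $K=M^{o(1)}$. The lower bound needs only (A1), and the upper bound is attained symbol by symbol.

*Proof:* For the upper bound, take the largest $m=m'\le M$ allowed by (4). The exponents on its left side sum to $\max\{N_S,2(N_S-N_D)\}$.

For the lower bound, fix a strategy with MSE $\epsilon$. The Gaussian rate-distortion bound and (20) give $\epsilon\ge M^{-1}K^{-O(1)}$. Two terms of (1) remain.

By Markov's inequality, some cube has all of the following properties:

- its conditional MSE is at most $4\epsilon$;
- it satisfies (6) with $V=4P_r\log^2M$;
- its center has norm at most $K$.

Condition on this cube. Since $X$ is Gaussian, $Y$ has density at most $2$. The destination has an estimate $\hat Y$ with
$$\mathrm E|Y-\hat Y|^2\le n_S\eta,\qquad \eta=K^{O(1)}\epsilon.$$

Let $f_A$ and $f_R$ be the polynomial maps in Theorem 3. Add $t(y_1,\dots,y_{n_D})$ to each, with a suitable $t\in[0,1]$. At a fixed point, the leading Jacobian minor is a monic polynomial of degree $n_D$ in $t$. By Chebyshev's extremal bound, some $t$ makes its modulus at least $4^{-n_D}$. The approximation errors remain at most $1+\sqrt{n_D}$.

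*The term $pN_D/(2(N_S-N_D))$.* Apply Proposition 5 with empty $\omega$ and $f\in\{f_A,f_R\}$. It gives
$$h(Y_{\mathcal I^c}|f(Y))=h(Y_{\mathcal I^c})+h(f(Y)|Y_{\mathcal I^c})-h(f(Y))\gtrsim h(Y)\ge-\log2.$$
The destination estimates these $n_S-n_D$ coordinates with error $O(\eta)$ per coordinate on average. Hence
$$I(Y;R\,|\,f(Y))\gtrsim\tfrac{n_S-n_D}2\log(1/\eta).\tag{23}$$

On the other hand, (16) and the conditional covariance bounds give
$$h(R'|f_A(Y),\Theta)\lesssim2E_z+E_A,\qquad h(R'|f_R(Y),\Theta)\lesssim\tfrac{n_D}2\log V.$$
By (17),
$$I(Y;R\,|\,f_A(Y))\lesssim E_z,\qquad I(Y;R\,|\,f_R(Y))\lesssim\tfrac{n_D}2\log V-E_z.\tag{24}$$
Adding the two inequalities eliminates $E_z$. With (23), we obtain
$$(n_S-n_D)\log(1/\eta)\lesssim\tfrac{n_D}2\log V,$$
which is the required bound.

*The term $pN_D/N_S$.* Divide the unit cube into cells of side $\sigma=1/\lceil\sqrt V\rceil$. Let $T$ be the cell containing $Y$. We show that
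$$I(T;R)\lesssim\tfrac{n_D}2\log V.\tag{25}$$

Write $R'=f_A(Y)+W\omega$, where
$$W=[LD,\ \Sigma_A^{1/2}],\qquad\omega=\big(D^{-1}z,\ \Sigma_A^{-1/2}(A-f_A(Y))\big).$$
Theorem 3 verifies the hypotheses of Proposition 5, with (9) bounding the columns of $L$. Let $J$ and $\mathcal I$ refer to this map. By (21),
$$h(R'|\Theta)\lesssim\log J.\tag{26}$$

Let $U$ be independent and uniform on $[0,1]^d$. Replace $z$ by $z+U$ in $\omega$, and call the result $\hat\omega$. Put $\zeta=(Y,\hat\omega)$, so that $\Phi(\zeta)=R'+LU$.

Assign a scale $\tau_j$ to each coordinate of $\zeta$. It is $\sigma$ for the coordinates of $Y$, $D_i^{-1/2}$ for the $i$th integer coordinate, and $1$ for the remaining coordinates. Within a cell, the mean of $z_i$ varies by at most $2\sqrt{n_S}\,\sigma D_i\le\mathrm{poly}\sqrt{D_i}$. The moment bounds therefore give
$$h(\zeta_j|T,\Theta)\le\log\tau_j+O(\log\Lambda).$$

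These bounds are jointly tight. Indeed, (8) gives $h(Y|T,\Theta)\ge n_S\log\sigma-O(1)$. Also, by (10),
$$h(z+U,A|Y,\Theta)=H(z|Y,\Theta)+h(A|z,Y,\Theta)\ge h(R'|Y,\Theta)\gtrsim E_z+E_A.$$
After the linear rescaling, these two facts give $h(\zeta|T,\Theta)\gtrsim\sum_j\log\tau_j$. Subtract the coordinate bounds for $j\notin\mathcal I$ and apply (22):
$$h(R'+LU\,|\,\zeta_{\mathcal I^c},T,\Theta)\gtrsim\log J+\sum_{j\in\mathcal I}\log\tau_j.\tag{27}$$

Let $\mathcal J$ be the set of integer coordinates in $\mathcal I$. For $i\notin\mathcal J$, the conditioning in (27) determines $U_i$. The left side is thus at most $h(R'+L_{\mathcal J}U_{\mathcal J}|T,\Theta)$. Since $R'$ contains the independent noise $Z$, this is at most
$$h(R'|T,\Theta)+I(U_{\mathcal J};L_{\mathcal J}U_{\mathcal J}+Z)\lesssim h(R'|T,\Theta)+\tfrac12\sum_{i\in\mathcal J}\log\frac V{D_i},$$
where we used (9).

An integer coordinate in $\mathcal I$ therefore costs $\frac12\log D_i+\frac12\log(V/D_i)=\frac12\log V$. Every other coordinate costs at most $\frac12\log V+O(1)$. Since $|\mathcal I|=n_D$,
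$$h(R'|T,\Theta)\gtrsim\log J-\tfrac{n_D}2\log V.$$
Together with (26) and (8), this proves (25).

Finally, $H(T)\ge n_S\log(1/\sigma)-\log2$. Subtracting the cell index of $\hat Y$ from $T$ gives
$$H(T|R)\le n_S\log(1+\sqrt\eta/\sigma)+O(n_S).$$
Thus (25) implies
$$\sigma+\sqrt\eta\ge V^{-N_D/(2N_S)}K^{-O(1)}.$$
Because $N_D<N_S$ and $V\ge M^p$, the term $\sigma\le V^{-1/2}$ is smaller than the right side by a power of $M$. Hence $\epsilon\ge M^{-pN_D/N_S}K^{-O(1)}$. ∎

### C. Remarks on Power and Coding

The two inequalities in (24) explain the doubled cost. The streams that the analog layer cannot carry require integer self-noise. That same self-noise occupies the received signal space in which they must be distinguished.

The table evaluates the exponents for a fixed power per relay. Its last row is the elementary upper bound $\min\{1,2N_D/N_S\}$, obtained by letting all relays cooperate.

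| $N_S/N_D$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| Best linear design | $0$ | $0$ | $0$ | $0$ |
| Optimum (Theorem 6) | $2/3$ | $1/2$ | $1/4$ | $1/6$ |
| With a source encoder, $\gamma/N_S$ | $2/3$ | $1/2$ | $1/3$ | $1/4$ |
| Full-cooperation bound | $1$ | $1$ | $2/3$ | $1/2$ |

Under the assumptions of Theorems 4 and 6, three conclusions follow.

1. The full exponent $\alpha=1$ is attainable exactly when $pN_D\ge\max\{N_S,2(N_S-N_D)\}$.
2. For $p=1$, encoding at the source improves the MSE exponent exactly when $N_S>2N_D$.
3. The choice $\mathbf H_k=\mathbf I$ and $\mathbf G_k=[\mathbf I,\mathbf 0]$ describes a single-antenna Gaussian sensor network with $N_S$ samples per $N_D$ channel uses. Thus (1) also gives its optimal exponent for every rational bandwidth compression ratio, under the same delay restriction.

## VI. CONCLUSION

For well-conditioned channels and relay blocks of length $M^{o(1)}$, we have determined the optimal MSE exponent and rate scaling for every $N_S>N_D$ and every power exponent $p>0$. Symbol-by-symbol relays attain both, and no nonlinear processing within this delay range improves them.

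Two cases are not settled. The error term in Theorem 3 ceases to be negligible for blocks of polynomial length, so the converse does not cover unrestricted relay codes. For $N_R<N_D$, the converse still holds, but the strategy of Section III cannot align the relays on common integer directions.

## APPENDIX
## PROOF OF PROPOSITION 5

Let $P(y)$ be the vector of all $n_D\times n_D$ minors of $[\nabla f(y),W]$. It is a nonzero polynomial map of degree at most $g=qn_D$.

*Proof of (21).* For a scalar polynomial $u$ of degree at most $g$ on a line, $u'/u$ is a sum of at most $g$ terms $1/(x-x_j)$. Thus $|u'|>t|u|$ only within distance $g/t$ of a root. This set has length at most $2g^2/t$.

Now let $F$ be a vector-valued polynomial of degree at most $g$, and let $w$ be a standard Gaussian vector. Wherever $|\partial_iF|>t|F|$, symmetry gives $|w\cdot\partial_iF|>t|w\cdot F|$ with probability at least $1/2$. By Fubini's theorem, such points occupy volume at most $4g^2/t$ in the cube.

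Apply this to $P,\nabla P,\dots,\nabla^gP$ and to every coordinate $i$. For a suitable $t=\mathrm{poly}$, all points outside a set of volume $1/\Lambda$ satisfy
$$|\nabla^jP(y)|\le(t\sqrt{n_S})^j|P(y)|\quad\text{for all }j.$$
Call these points *regular*. At a regular point $P(y)\ne0$, and Taylor's formula gives
$$|P(y')-P(y)|\le\tfrac12|P(y)|\quad\text{for }|y'-y|\le3r,\qquad r=\frac1{9t\sqrt{n_S}}.\tag{28}$$

Partition the space of $\zeta$ by a grid aligned with the unit cube. Its cells have side $1/\mathrm{poly}$ and diameter at most $r$. The cell index has entropy $O((n_S+d)\log\Lambda)\lesssim0$.

The cells whose $y$-part contains no regular point have total probability at most $2/\Lambda$. The image of each has log-volume at most $O(n_D\Lambda)$. They contribute at most $O(n_D)$ to the conditional entropy.

In any other cell, take as origin a point whose $y$-part is regular. Choose orthonormal coordinates $(u,v)$ so that $u\in\mathbb R^{n_D}$ spans the row space of $\nabla\Phi$ there. Orthogonal changes of coordinates act isometrically on the vector of minors. At the origin, the only nonzero minor is $\det\partial_u\Phi$. Its modulus $J_0$ is at most $2^{O(n_S+d)}J$.

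By (28) and Cramer's rule, throughout the ball of radius $3r$,
$$J_0/2\le|\det\partial_u\Phi|\le2J_0,\qquad\|(\partial_u\Phi)^{-1}\partial_v\Phi\|\le1.$$
From any point of the cell, move $v$ linearly to zero while solving
$$\dot u=-(\partial_u\Phi)^{-1}\partial_v\Phi\,\dot v.$$
This keeps $\Phi$ constant, and the path satisfies $|u|\le2r$ and $|v|\le r$. The image of the cell is therefore contained in the image of the disc $\{|u|\le2r,\ v=0\}$. Its volume is at most $2J_0(4r)^{n_D}$.

Differential entropy is at most the log-volume of the support. Averaging over the cells and using $J\ge4^{-n_D}$ proves (21).

*Proof of (22).* Let $P_{\mathcal I}$ be the selected minor. The Brudnyi–Ganzburg inequality [18] states that a polynomial of degree at most $g$ on the unit cube satisfies
$$\sup|P_{\mathcal I}|\le\big(4n_S/\operatorname{vol}\mathcal B\big)^g\sup_{\mathcal B}|P_{\mathcal I}|$$
for every subset $\mathcal B$ of positive volume. Since $Y$ has density at most $2$,
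$$\Pr\{|P_{\mathcal I}(Y)|\le Je^{-gs}\}\le8n_Se^{-s}.$$
Integrating over $s$ gives
$$\mathrm E\log|P_{\mathcal I}(Y)|\ge\log J-O(g\log\Lambda)\gtrsim\log J.$$

Fix $\zeta_{\mathcal I^c}$ and $S$. The map $\zeta_{\mathcal I}\mapsto\Phi(\zeta)$ has Jacobian determinant $P_{\mathcal I}(Y)$, which is almost surely nonzero. By Bézout's theorem, each value has at most $q^{n_D}$ nonsingular preimages. The change-of-variables formula for entropy gives
$$h(\Phi(\zeta)|\zeta_{\mathcal I^c},S)\ge h(\zeta_{\mathcal I}|\zeta_{\mathcal I^c},S)+\mathrm E\log|P_{\mathcal I}(Y)|-n_D\log q.$$
This proves (22). ∎
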